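# Two Independent Classifiers Solve Exactly Half of Their Self-Assessment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three classifiers whose errors are independent on a sample can be graded without the correct labels. Two are regarded as too few, because their polynomial system has more unknowns than equations. We ask whether this verdict survives once the unknowns must come from integer counts. With $L$ labels, the real solutions form a set of dimension $L(L-1)$. We prove that, for almost every independent table of counts, the observed decisions fix half of these dimensions exactly, while the other half cannot even be approximated. For binary classifiers, one recovers the accuracy of the first on one label and of the second on the other label. The failure rate of the decoder is optimal up to a constant factor. The same computation tests a pair for independence, even though almost every correlated pair also has an exactly independent explanation.

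## 1 Introduction

Ground truth inference (GTI) grades noisy algorithms from their agreements and disagreements alone. Its most basic design question is how many algorithms are needed.

In the independent errors model of Dawid and Skene (1979), the accepted answer is three. Allman, Matias and Rhodes (2009) treat sufficiency in general, and Liu, Cheng and Zhang (2022) prove both sufficiency and necessity for noisy labels. Methods for two classifiers bring in something extra, such as a second population (Hui and Walter, 1980) or an informative prior (Joseph, Gyorkos and Coupal, 1995).

Corrada-Emmanuel et al. (2020b) replaced the probability model by exact independence on a finite sample. All statistics are then ratios of integers, and they used this to build an independence test for three classifiers. Their companion paper (2020a) calls the problem for two binary classifiers unsolvable, since it has five unknowns and three equations. Later work on exact evaluation continues to use trios (Corrada-Emmanuel, 2024).

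That count of unknowns takes place over the real numbers. The question here, which does not appear to have been asked, is this: **what do the integer counts of two independent classifiers reveal?**

### 1.1 Two classifiers as an integer matrix factorization

Fix the number of labels $L\ge2$, and write $|x|$ for the $\ell_1$ norm. A *table* is a list $(A_1,\dots,A_L)$ of $L\times L$ matrices of positive integers. The $(a,b)$ entry of $A_\ell$ counts the items of true class $\ell$ on which the classifiers voted $a$ and $b$. We observe only $T=\sum_\ell A_\ell$, whose entries sum to the sample size $m$.

A table is *independent* if all its sample error correlations vanish, that is, if every $A_\ell$ has rank one. Then $A_\ell=u_\ell v_\ell^\top$ for unique positive integer vectors with $u_\ell$ *primitive* (its entries have gcd 1). Taking these vectors as columns,
$$T=UV^\top .$$
The ground truth statistics are the rows of the two confusion matrices and the prevalences,
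$$p_\ell=u_\ell/|u_\ell|,\qquad q_\ell=v_\ell/|v_\ell|,\qquad \pi_\ell=|u_\ell||v_\ell|/m .$$
Permuting the classes leaves $T$ unchanged. We number them so that $|u_1|\le\dots\le|u_L|$, breaking ties by label. This sorts the $p_\ell$ by least common denominator.

For nonsingular $T$, the matrix $P=(p_1,\dots,p_L)$ determines the other statistics, since the rows of $P^{-1}T/m$ are the $\pi_\ell q_\ell^\top$. A *real solution* is any nonsingular positive $P$ with unit column sums and $P^{-1}T>0$. The real solutions form a nonempty open set of dimension $2d$, where
$$d=L(L-1)/2 .$$

Let $\mathcal I_M$ be the set of independent tables with $m\le M$. Fractions are computed by counting each table once. Throughout, $M$ is large and implied constants may depend on $L$. Put
$$\delta_M=\frac{\log\log M}{\log M}\quad(L=2),\qquad\qquad \delta_M=\frac1{\log M}\quad(L\ge3).$$

The first theorem identifies what can be recovered. It is the *flag* of subspaces $F_j=\operatorname{span}(p_1,\dots,p_j)$, for $1\le j<L$.

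**Theorem 1.** *On all but a fraction $O(\delta_M)$ of $\mathcal I_M$, the decoder of Section 3 computes the flag, $p_1$ and $q_L$ exactly from $T$. Every function of $T$ misidentifies $F_1$ on a fraction $\gg\delta_M$ of $\mathcal I_M$.*

The flag confines $p_j$ to a set of dimension $j-1$, which leaves $d$ dimensions in all. So a list of $O(\varepsilon^{-d})$ guesses suffices to locate $P$ within $\varepsilon$. The second theorem shows that this is the limit.

**Theorem 2.** *For every $\eta>0$ there is a $C$ such that the following hold for every $\varepsilon\in(0,1)$ and all sufficiently large $M$.*

*(a) Any list of $n$ guesses computed from $T$ comes within $\varepsilon$ of $P$ on a fraction at most $\eta+Cn\varepsilon^d$ of $\mathcal I_M$.*

*(b) Let $\theta$ be any one of $\pi_1,\dots,\pi_L,\ p_2,\dots,p_L,\ q_1,\dots,q_{L-1}$. Any function of $T$ comes within $\varepsilon$ of $\theta$ on a fraction at most $\eta+C\varepsilon$ of $\mathcal I_M$.*

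The third theorem is an independence test for a pair. It uses an observable score $s(T)$ defined in Section 2.

**Theorem 3.** *The test $s(T)\ge(\log m)^2$ accepts all but a fraction $O(\delta_M)$ of $\mathcal I_M$. Among all tables with $m\le M$, it accepts a fraction $O(1/\log M)$.*

One might expect these results to come from a shortage of integer solutions. The last theorem shows that there is no shortage.

**Theorem 4.** *Fix $\varepsilon>0$. Among all tables with $m\le M$, all but a fraction $o(1)$ have the following property. Every real solution lies within $\varepsilon$ of the matrix $P$ of an independent table with the same $T$.*

### 1.2 Organization of the paper

The introduction ends with related work. Section 2 defines scores and scales. Section 3 gives the decoder and an example. Section 4 explains why half of the problem stays unsolved and why the test works. Section 5 concludes, and the Appendix contains all the proofs.

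### 1.3 Similarities to other fields

The real solutions are nonnegative matrix factorizations. Mond, Smith and van Straten (2003) studied the space they form, and Krone and Kubjas (2019) studied uniqueness, which requires zeros in the factors. Gouveia and Wiebe (2026) study when nonnegative integer factorizations of rank two exist. Slawski, Hein and Lutsik (2014) obtain uniqueness when one factor is binary. Here both factors are square, strictly positive and unbounded.

Using exact arithmetic in place of missing equations is an established idea, as in the regression method of Gamarnik and Zadik (2018). The decoder's second step borrows the orthogonal lattice technique of cryptanalysis (Nguyen and Stern, 1999).

The counting tools come from the geometry of numbers. Katznelson (1994) counted integer matrices of fixed rank, and Lemma 3(a) is a form of a bound of Blichfeldt (1921). The versions needed are proved below. Theorem 4 quotes the equidistribution of Hecke points.

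## 2 Terminology and definitions

### 2.1 What is the score?

Let $T$ be a nonsingular integer matrix and $x$ a primitive vector. Let $\operatorname{ord}_T(x)$ be the least $e\ge1$ with $ex\in T\mathbb Z^L$, and put
$$G_T(x)=\frac{|\det T|}{\operatorname{ord}_T(x)}=[\mathbb Z^L:T\mathbb Z^L+\mathbb Zx],\qquad s_T(x)=\frac{G_T(x)}{|x|^L}.$$
Concretely, $G_T(x)$ is the gcd of the maximal minors of $[T\,|\,x]$. The *score* $s(T)$ is the maximum of $s_T(x)$ over primitive $x$. It is attained because $G_T(x)\le|\det T|$. For singular $T$, set $s(T)=0$.

### 2.2 What is the scale of a table?

A *scale* is a list $h=(h_1\le\dots\le h_L)$ of powers of two in $[2,M]$. A table in $\mathcal I_M$ has scale $h$ if $h_\ell/2<|u_\ell|\le h_\ell$ for all $\ell$. In that case $|v_\ell|\le g_\ell$, where $g_\ell=\lfloor 2M/h_\ell\rfloor$. The *gap* of the scale is
$$\rho=\min\left(h_1,\ h_2/h_1,\ \dots,\ h_L/h_{L-1},\ M/h_L\right)\ge1 .$$
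Independent tables are spread over about $(\log M)^L$ scales, and most scales have a large gap. So the denominators of $p_1,\dots,p_L$ are usually of very different sizes.

## 3 Recovering half of the ground truth statistics

### 3.1 The decoder

1. Find a primitive $x$ maximizing $s_T(x)$.
2. In the lattice of integer vectors orthogonal to $T^{-1}x$, choose $w_1,\dots,w_{L-1}$ in turn, each as short as possible outside the span of its predecessors.
3. Output $F_j=T\left(\operatorname{span}(w_1,\dots,w_{L-j})^\perp\right)$. Output $x$ and $w_1$, scaled to unit sum, as $p_1$ and $q_L$.

Step 1 can be carried out by factoring $\det T$ and finding, for each divisor $e$, a shortest nonzero vector of $\{x\in\mathbb Z^L: ex\in T\mathbb Z^L\}$.

The columns of $T$ lie in $U\mathbb Z^L$, and $u_1$ is unusually short for a lattice of that index. This gives $u_1$ a high score. The main work in the proof is to show that no other vector does as well.

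For two labels $\alpha,\beta$, the decoder grades classifier 1 on one class and classifier 2 on the other. The classes can be named if classifier 1 is known to beat chance. Class 1 is then $\alpha$ exactly when the $\alpha$ entry of $p_1$ exceeds that classifier's overall rate of $\alpha$ votes.

### 3.2 A binary example

Suppose $40{,}342$ items produce
$$T=\begin{pmatrix}13094&6675\\6747&13826\end{pmatrix},\qquad \det T=6947\cdot19577 .$$
The best vector is $x=(4,1)$. Its score is $6947/25\approx278$, above the test threshold of about $112$. The vector $T^{-1}x$ is proportional to $(7,-2)$, so $w_1=(2,7)$. The decoder reports the label accuracies $\phi_{1,\alpha}=4/5$ and $\phi_{2,\beta}=7/9$.

These values are shared by the 239 independent tables
$$A_\alpha=\binom41\,(3013+2k,\ \ 757+7k),\qquad A_\beta=\binom{521-4k}{1867-k}\,(2,\ \ 7),\qquad -108\le k\le130 .$$
All of them sum to $T$, while their $\alpha$ prevalence runs from $0.35$ to $0.61$.

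## 4 The lost half and the independence test

The family in the example comes from a *shear*. For $i<j$ and an integer $k$, replace
$$u_j\longrightarrow u_j+ku_i,\qquad v_i\longrightarrow v_i-kv_j .$$
This preserves $T$ and the spaces $\operatorname{span}(u_1,\dots,u_\ell)$. Since $u_i$ is much shorter than $u_j$, and $v_j$ much shorter than $v_i$, there is room for about $h_j/h_i$ values of $k$. The $d$ pairs $i<j$ account for the $d$ lost dimensions.

Shears also explain how Theorems 3 and 4 fit together. Nearly every $T$ has independent explanations, so checking that one exists is useless as a test. A typical independent table, however, belongs to a very large family of explanations with a common flag. The score detects that family.

## 5 Conclusions

On an exactly independent sample, two classifiers determine half of what their polynomial system leaves open, and their independence can be tested.

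These are statements about almost all tables under uniform counting, and the failure rates decay only logarithmically. They require exact independence on the sample, which is much stronger than sampling from an independent population. They therefore do not conflict with the necessity of three classifiers at the population level. No stability under perturbation of the counts is claimed, and finding a decoder for nearly independent pairs remains open.

## Appendix A: Proofs

### A.1 Three counting lemmas

Write $[n]=\{1,\dots,n\}$. For a scale $h$, let $\mathbb P_h$ make all entries of $U$ and $V$ independent, with those of $u_\ell$ uniform on $[h_\ell]$ and those of $v_\ell$ uniform on $[g_\ell]$. Note that $M/h_\ell\le g_\ell\le2M/h_\ell$ and $h_\ell,g_\ell\ge\rho$.

**Lemma 1.** *We have $|\mathcal I_M|\asymp M^{L^2}(\log M)^L$. If every table of scale $h$ in a set $E\subset\mathcal I_M$ has $(U,V)\in E_h$, then*
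$$|E|/|\mathcal I_M|\ll(\log M)^{-L}\sum_h\mathbb P_h(E_h).$$

*Proof.* There are $O((\log M)^L)$ scales. Each $\mathbb P_h$ is uniform on at most $(2M)^{L^2}$ pairs, and each pair comes from at most $L!$ tables. It remains to bound $|\mathcal I_M|$ from below.

For large $X$, Möbius inversion gives $\asymp X^L$ primitive positive vectors with $X/2<|u|\le X$. Let $X$ run over powers of two in $[M^{1/4},M^{1/2}]$, and take any positive $v$ with $|v|\le M/(LX)$. This gives $\gg M^L\log M$ choices for each class. ∎

The number of scales with $2^k\le\rho<2^{k+1}$ is $O((\log M)^{L-1})$. The number with $h_L/h_1=2^k$ is $O((k+1)^{L-2}\log M)$. Summing over $k$ gives, for fixed $c>0$,
$$\frac1{(\log M)^{L}}\sum_h\left(\rho^{-c}+\min\left\{1,(\log M)^2\sqrt{h_1/h_L}\right\}\right)\ll\frac1{\log M}+\left(\frac{\log\log M}{\log M}\right)^{L-1}\ll\delta_M. \tag{1}$$

**Lemma 2.** *For $K\ge1$, the inequalities*
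$$|\det U|\ge K^{-1}\prod h_\ell,\qquad|\det V|\ge K^{-1}\prod g_\ell \tag{2}$$
*fail with $\mathbb P_h$-probability $O(K^{-1/L}+\rho^{-1})$. When they hold, every $a\in\mathbb R^L$ satisfies*
$$|Ua|\gg K^{-1}\max_i h_i|a_i|,\qquad|Va|\gg K^{-1}\max_i g_i|a_i|. \tag{3}$$

*Proof.* Let $D_r$ be the leading $r\times r$ minor of $U$, with $D_0=1$. It is an affine function of $U_{rr}$ with slope $D_{r-1}$. Fix the other entries. If $D_{r-1}\ne0$, at most $2K^{-1/L}h_r+1$ values of $U_{rr}$ give $|D_r|<K^{-1/L}h_r|D_{r-1}|$. A union bound over $r$ proves the first claim.

Cramer's rule gives $|a_i||\det U|\le|Ua|\prod_{j\ne i}|u_j|$, and $|u_j|\le Lh_j$. This proves (3). The argument for $V$ is the same. ∎

**Lemma 3.** *Let the $L$ columns of $X$ be independent and uniform on one box $B=[n_1]\times\dots\times[n_L]$. The following bounds are uniform in the box.*

*(a) For a sublattice $\Gamma\subset\mathbb Z^L$ of index $G$, the probability that $X$ is nonsingular with all columns in $\Gamma$ is $O(G^{-L})$.*

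*(b) For primitive $z$ and $Y>0$, the probability that $X$ is nonsingular with $G_X(z)\ge Y$ is $O(1/Y)$.*

*Proof.* (a) We may assume that $\Gamma\cap B$ contains $L$ independent vectors. Their parallelepiped contains a fundamental domain of $\Gamma$, of volume $G$. The translates of this domain by points of $\Gamma\cap B$ are disjoint and lie in $\prod[0,(L+1)n_i]$. Hence $|\Gamma\cap B|/|B|\le(L+1)^L/G$.

(b) Sublattices containing $z$ correspond, with the same index, to sublattices of $\mathbb Z^L/\mathbb Zz\cong\mathbb Z^{n}$, where $n=L-1$. By Hermite normal form, the number of index at most $R$ is
$$\sum_{d_1\cdots d_n\le R}\ \prod_i d_i^{\,i-1}\le R^{n}\prod_{k=2}^n\zeta(k),$$
as one sees by summing over $d_n$ first. By (a), the possible lattices $X\mathbb Z^L+\mathbb Zz$ of index in $[R,2R)$ contribute $O(1/R)$. Sum over $R=Y,2Y,4Y,\dots$. ∎

Under $\mathbb P_h$, Lemma 3 applies to both $U^\top$ and $V^\top$.

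### A.2 Proof of Theorem 1

*The decoder fails on a fraction $O(\delta_M)$ of independent tables, and this order is optimal.*

Fix a scale and put $K=\rho^{1/(2L+2)}$, so that
$$K^{L+1}=\sqrt\rho\le\sqrt{h_L/h_1}.$$
Call $(U,V)$ *regular* if (2) holds and the two numbers
$$t=G_{U^\top}(e_L),\qquad t'=G_{V^\top}(e_1)$$
are at most $K$. Here $e_i$ is a standard basis vector. By Lemmas 2 and 3(b), regularity fails with probability $O(\rho^{-c})$, where $c=1/(2L^2+2L)$.

The number $t$ is the gcd of the maximal minors of $(u_1,\dots,u_{L-1})$. It therefore equals the index of the lattice these vectors generate among all integer points of their span. The number $t'$ has the same meaning for $v_2,\dots,v_L$.

#### A.2.1 The best scoring vector is $\pm u_1$

Consider a regular table of scale $h$ and a primitive $x$. Let $z$ be the primitive vector that is a positive multiple of $U^{-1}x$. Then $Uz=fx$ for an integer $f\ge1$. Multiplying by the adjugate of $U$ shows that $f$ divides $\det U$.

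We have $ex\in T\mathbb Z^L$ exactly when $(e/f)z\in V^\top\mathbb Z^L$, and this forces $f\mid e$. Hence $\operatorname{ord}_T(x)=f\operatorname{ord}_{V^\top}(z)$, and
$$s_T(x)=\frac{|\det U|\,f^{L-1}\,G_{V^\top}(z)}{|Uz|^L}.$$
Taking $z=e_1$ and $f=1$ gives
$$s_T(u_1)\ge|\det U|/h_1^L. \tag{4}$$

Write $\|z\|=\max_i h_i|z_i|$. Suppose some $x\ne\pm u_1$ scores at least as well as $u_1$. By (3) and (4), there are a primitive $z\ne\pm e_1$ and an integer $f\ge1$ with
$$Uz\equiv0\pmod f,\qquad G_{V^\top}(z)\gg K^{-L}f^{1-L}\left(\|z\|/h_1\right)^L. \tag{5}$$
Since $f\le|\det U|$ and $G_{V^\top}(z)\le|\det V|$, both $f$ and $\|z\|$ are at most $M^{O(1)}$.

Now fix $(z,f)$ and work under $\mathbb P_h$. The first condition in (5) puts every row of $U$ in a fixed lattice of index $f$. The second concerns $V$ alone. By Lemma 3, the probability that both hold with $U,V$ nonsingular is
$$\ll f^{-L}\cdot K^Lf^{L-1}\left(h_1/\|z\|\right)^L=\frac{K^L}{f}\left(\frac{h_1}{\|z\|}\right)^L .$$
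We sum this bound in two ranges.

*Range $z_L=0$.* Here $x$ is in the span of $u_1,\dots,u_{L-1}$, so $tz/f$ is integral and $f\le t\le K$. Since $z\ne\pm e_1$, we have $\|z\|\ge h_2$. For $R\ge h_2$ there are $O((R/h_1)^{L-1})$ such vectors with $\|z\|\le R$. Summing over dyadic $R$ gives
$$O(K^{L+1}h_1/h_2)=O(\rho^{-1/2}).$$

*Range $z_L\ne0$.* Here $\|z\|\ge h_L$. For $R\ge h_L$ there are $O(R^L/\prod h_\ell)$ vectors with $\|z\|\le R$. Each dyadic range therefore contributes $O(h_1^L/\prod h_\ell)=O(h_1/h_L)$ to $\sum_z(h_1/\|z\|)^L$. There are $O(\log M)$ ranges, and $\sum1/f\ll\log M$. The total is
$$O\left(K^L(\log M)^2h_1/h_L\right)=O\left((\log M)^2\sqrt{h_1/h_L}\right).$$

By Lemma 1 and (1), all but a fraction $O(\delta_M)$ of tables are regular and have $\pm u_1$ as their only maximizers.

#### A.2.2 That vector determines the flag

Put $E_j=\operatorname{span}(v_{j+1},\dots,v_L)$. The vector $y=T^{-1}u_1$ satisfies $V^\top y=e_1$. So the lattice in step 2 of the decoder is $\Lambda=\mathbb Z^L\cap E_1$, and $w_1,\dots,w_{L-1}$ span $E_1$.

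Let $2\le j<L$. Every $w\in\Lambda$ equals $Va$ with $t'a$ integral. If $w\notin E_j$, then $|a_i|\ge1/K$ for some $i\le j$, and (3) gives
$$|w|\gg g_j/K^2\ge g_j/\sqrt\rho .$$
In contrast, $v_{j+1},\dots,v_L$ lie in $\Lambda$ and have length at most $g_{j+1}\le2g_j/\rho$. Once $\rho$ exceeds a constant, $w_1,\dots,w_{L-j}$ must therefore span $E_j$. Scales with bounded $\rho$ hold a fraction $O(1/\log M)$ of tables.

Finally, $V^\top E_j^\perp=\operatorname{span}(e_1,\dots,e_j)$, so $TE_j^\perp=F_j$. Also, $w_1$ is proportional to $v_L$. This proves the upper bound.

#### A.2.3 The failure rate is optimal for two labels

Let $r$ be a power of two in $[2,\sqrt{\log M}]$. Let $J_r$ consist of the tables whose four vectors are primitive and satisfy
$$h_\ell/2<|u_\ell|\le h_\ell,\qquad \frac M{4h_\ell}<|v_\ell|\le\frac M{2h_\ell},$$
where $h_1$ is any power of two in $[M^{1/4},M^{1/2}]$ and $h_2=rh_1$. The $J_r$ are disjoint subsets of $\mathcal I_M$, each of size $\gg M^4\log M$. Primitive vectors of different lengths are not parallel, so these tables have nonsingular $T$.

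Given $T$ and $u_1$, the vector $v_2$ is determined, because it is orthogonal to $T^{-1}u_1$. Two tables in $J_r$ that share these data satisfy
$$u_1(v_1-v_1')^\top=(u_2'-u_2)v_2^\top .$$
So their matrices $A_1$ differ by a multiple of the primitive matrix $u_1v_2^\top$, necessarily an integer multiple. Since $|u_1||v_2|>M/(8r)$, only $O(r)$ tables in $J_r$ share $T$ and $u_1$.

There are at most $M^4$ matrices $T$. Any rule for $F_1$ is thus correct on $O(rM^4)=o(|J_r|)$ tables of $J_r$. Summing over the $\gg\log\log M$ values of $r$, it fails on $\gg M^4\log M\log\log M$ tables. This is a fraction $\gg\delta_M$ of $\mathcal I_M$.

#### A.2.4 The failure rate is optimal for more labels

Let $L\ge3$, and let $X$ be a power of two in $[M^{1/4},M^{1/3}]$. Choose positive integer vectors with
$$X/2<|a|\le X<|a'|\le2X,\qquad |b|,|b'|\le M/(4LX),$$
such that $a$, $a'$ and $a+a'$ are primitive. Each primitivity condition fails with limiting frequency $1-1/\zeta(L)<1/5$. Over all $X$, there are therefore $\gg M^{2L}\log M$ choices.

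Give each of the other $L-2$ classes at most $M/L$ items, with $M^{2/5}\le|u_\ell|\le M^{1/2}$. This allows $\gg M^L\log M$ choices per class. The identity
$$ab^\top+a'(b+b')^\top=a'b'^\top+(a+a')b^\top$$
now gives two tables in $\mathcal I_M$ with the same $T$. The line $F_1$ is spanned by $a$ in one and by $a'$ in the other, so any rule fails on at least one of them.

Each side of the identity determines the choices, so a table occurs in at most two such pairs. There are $\gg M^{L^2}(\log M)^{L-1}$ pairs, which gives a failure fraction $\gg1/\log M$. ∎

### A.3 Proof of Theorem 2

*The remaining $d$ dimensions cannot be approximated, nor can any prevalence or any other confusion row.*

This time let $K$ be a large constant. Discard the tables that violate (2) or have $\rho<1/\varepsilon$. By Lemmas 1 and 2, for a suitable $K=K(\eta)$ and large $M$, we discard a fraction at most $\eta$.

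Let $S$ be the set of all pairs $i<j$ in part (a). In part (b), let it contain a single pair: $(1,j)$ for $\theta=p_j$, $(i,L)$ for $\theta=q_i$, and any pair involving $\ell$ for $\theta=\pi_\ell$. Let $\mathcal N$ be the group of integer matrices with unit diagonal whose off-diagonal entries are supported on $S$. It acts freely on pairs of nonsingular integer matrices by
$$(U,V)\longmapsto(UN,\ VN^{-\top}),$$
and it preserves $T$. Fix a scale, and put $r_{ij}=h_j/h_i$ and $R=\prod_{(i,j)\in S}r_{ij}$.

#### A.3.1 There are few orbits

Consider the $R$ matrices $N\in\mathcal N$ with $0\le N_{ij}<r_{ij}$ on $S$. Expanding $N^{-1}$ as a finite geometric series and using $r_{ik}r_{kj}=r_{ij}$ gives $(N^{-1})_{ij}=O(r_{ij})$.

These matrices send a retained table of scale $h$ to $R$ distinct integer pairs, not necessarily positive, whose $\ell$th columns have lengths $O(h_\ell)$ and $O(M/h_\ell)$. Only $O(M^{L^2})$ such pairs exist. So the retained tables of scale $h$ meet $O(M^{L^2}/R)$ orbits.

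#### A.3.2 A guess covers little of an orbit

The guesses are constant on each orbit. Let $(U,V)$ and $(U',V')=(UN,VN^{-\top})$ be retained tables of scale $h$, and let $(i,j)\in S$.

We have $p_j'-p_j=Ua$ with $a_i=N_{ij}/|u_j'|$. By (3),
$$|p_j'-p_j|\gg\frac{|N_{ij}|}{Kr_{ij}}.$$
When $S=\{(i,j)\}$, we have $v_i'=v_i-N_{ij}v_j$, and the same argument gives the same bound for $|q_i'-q_i|$. In that case we also have
$$|\pi_i'-\pi_i|=|\pi_j'-\pi_j|=\frac{|N_{ij}||u_i||v_j|}{m}\gg\frac{|N_{ij}|}{Kr_{ij}},$$
since $|u_i|>h_i/2$ and, by (3), $|v_j|\gg g_j/K$.

If both tables are within $\varepsilon$ of the same guess, it follows that $|N_{ij}|\ll K\varepsilon r_{ij}$ throughout $S$. Because $\varepsilon r_{ij}\ge1$, one guess covers $O_K(\varepsilon^{|S|}R)$ retained tables of this scale in an orbit.

Thus $n$ guesses succeed on $O_K(n\varepsilon^{|S|}M^{L^2})$ retained tables per scale. Sum over scales and divide by $|\mathcal I_M|$. Taking $|S|=d$ proves (a), and taking $|S|=n=1$ proves (b). ∎

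### A.4 Proof of Theorem 3

*The score separates independent tables from arbitrary ones.*

For a regular independent table, as defined in A.2, inequalities (2) and (4) give
$$s(T)\ge\frac{h_L}{Kh_1}\ge\sqrt{h_L/h_1}.$$
It is therefore accepted unless $(\log M)^2\sqrt{h_1/h_L}>1$. Lemma 1 and (1) bound the rejected fraction by $O(\delta_M)$.

There are $\binom M{L^3}\asymp M^{L^3}$ tables with $m\le M$, and each $T$ comes from at most $M^{L^3-L^2}$ of them. So the law of $T$ is bounded by a constant times the uniform law on $[M]^{L\times L}$.

For $Y\ge1$, a vector with $s_T(x)\ge Y$ has $|x|^L\le|\det T|\ll M^L$. Under the uniform law, Lemma 3(b) therefore gives
$$\mathbb P(s(T)\ge Y)\ll\sum_{0<|x|\ll M}\frac1{Y|x|^L}\ll\frac{\log M}Y .$$
The event $m<\sqrt M$ has probability $O(M^{-L^2/2})$. Outside it, acceptance requires $s(T)\ge(\log M)^2/4$, which has probability $O(1/\log M)$. ∎

### A.5 Proof of Theorem 4

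*For almost every table, independent integer explanations approximate every real solution.*

By A.4, it suffices to treat $T$ uniform on $[M]^{L\times L}$. We use the following theorem (Goldstein and Mayer, 2003; see also Clozel, Oh and Ullmo, 2001).

> As $\lambda\to\infty$ through primes, the index $\lambda$ sublattices of $\mathbb Z^L$, rescaled by $\lambda^{-1/L}$, equidistribute in the space of covolume one lattices with respect to its invariant probability measure.

#### A.5.1 Almost every matrix has a left factor of any prescribed shape

Let $\mathcal P$ be a nonempty open set of nonsingular positive matrices with unit column sums. We claim that, with probability tending to one, $U^{-1}T$ is integral for some positive integer matrix $U$ whose normalized columns form a member of $\mathcal P$.

The covolume one lattices with a positive basis that normalizes into $\mathcal P$ form a nonempty open set. For every large prime $\lambda$, the quoted theorem therefore gives $\gg\lambda^{L-1}$ sublattices of index $\lambda$ with such a basis.

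Each is the preimage of a hyperplane in $\mathbb F_\lambda^L$. The columns of a uniform matrix over $\mathbb F_\lambda$ span exactly a given hyperplane with probability
$$\lambda^{-L^2}\prod_{i=0}^{L-2}(\lambda^L-\lambda^i)\gg\lambda^{-L}.$$
These events are disjoint. Hence a proportion at least $\kappa/\lambda$ of residues of $T$ modulo $\lambda$ supply a suitable $U$, for some $\kappa=\kappa(\mathcal P)>0$.

As $M\to\infty$, the residues of $T$ modulo any finite set of primes become independent and uniform. The limiting failure probability is thus at most $\prod(1-\kappa/\lambda)$ over any finite set of large primes. Since $\sum1/\lambda$ diverges, the claim follows.

#### A.5.2 Finitely many shapes suffice

Cover the nonnegative matrices with unit column sums by finitely many open balls of diameter less than $\varepsilon$. Fix one ball $B$. Let $O$ be the set of $Z\in[0,1]^{L\times L}$ that have a real solution in $B$.

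The set $O$ is relatively open and semialgebraic, so its boundary has measure zero. For any $\eta>0$ there is therefore a compact $C\subset O$ such that $T/M\in O\setminus C$ has probability at most $\eta$ for large $M$.

The condition $P^{-1}Z>0$ is open in $(P,Z)$. Each point of $C$ thus has a neighborhood whose members share a nonempty open set $\mathcal P\subset B$ of real solutions. Take a finite subcover and apply A.5.1 to each of its sets $\mathcal P$.

Outside an event of probability $\eta+o(1)$, whenever $T$ has a real solution in $B$, we obtain a positive integer matrix $U$ that normalizes to a real solution in $B$ and makes $V^\top=U^{-1}T$ integral. The rows of $V^\top$ are positive multiples of the rows of $P^{-1}T$, so they are positive. Then $A_\ell=u_\ell v_\ell^\top$ is an independent table with sum $T$ and with $P\in B$. Let $\eta\to0$ and take a union over the finitely many balls. ∎
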